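\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Near-Optimal Time Complexity of Adversarially Robust\\ Learning of Halfspaces with Agnostic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halfspaces are the basic model for studying the computational cost of adversarial robustness. In the agnostic setting, a learner competes with the best halfspace at perturbation radius $\gamma$, and must itself be robust at radius $(1-\nu)\gamma$. Diakonikolas, Kane and Manurangsi gave proper learners with running time exponential in $1/(\nu\gamma)^2$, showed that proper learners cannot avoid the quadratic dependence on $1/\gamma$ under standard assumptions, and asked whether improper learners can be significantly faster. We show that they can. For $\ell_2$-norm perturbations, we reach robust risk $(1+\alpha)\OPT+\epsilon$ in time $\poly(d/\epsilon)\cdot 2^{\tilde O(1/(\sqrt{\nu}\gamma))}$. For $\ell_\infty$-norm perturbations, we reach it in time $\poly(1/\epsilon)\cdot d^{\tilde O(1/(\nu\gamma))}$. The classifiers can be evaluated within the same time. We also prove statistical query lower bounds, and reductions from learning noisy parities, that match both exponents up to logarithmic factors at inverse-polynomial accuracy.
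\end{abstract}

\section{Introduction}

A classifier with high accuracy can often be fooled by a small change to its input \citep{szegedy}. This has led to the study of the \emph{robust risk} \citep{madry}. For a distribution $\cD$ of labeled examples, a classifier $h$ and a radius $c$, it is
\[
\cR_c(h)=\Pr_{(x,y)\sim\cD}\big[\,h(x+\delta)\ne y\text{ for some }\norm{\delta}\le c\,\big].
\]
If some halfspace has robust risk zero, a robust halfspace can be learned in polynomial time, and random label noise can also be handled efficiently \citep{mgds}. The \emph{agnostic} setting, where nothing is assumed about the labels, is much harder. There one compares with the best halfspace at radius $\gamma$, and evaluates the learner at the slightly smaller radius $(1-\nu)\gamma$. The parameter $\nu$ is called the tolerance.

The dependence on $\gamma$ is well understood for \emph{proper} learners, which must output a halfspace. For a constant approximation factor, \citet{dkm20} obtain running time $2^{O(1/(\nu\gamma)^2)}$ for the $\ell_2$-norm and $d^{O(1/(\nu\gamma)^2)}$ for the $\ell_\infty$-norm, up to polynomial factors. The exponent $1/\gamma^2$ is essentially optimal for proper learners \citep{dkm19,dkm20}.

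When the output need not be robust, improper learners do better. A polynomial threshold function competes with the best Euclidean $\gamma$-margin halfspace, and it can be found in time $2^{\tilde O(1/\gamma)}$ \citep{sss,birnbaum}. These algorithms, however, do not control the polynomial on a ball around each example. Even checking its robustness is a polynomial optimization problem \citep{adv}. \citet{dkm20} left the first of the following questions open.
\begin{center}
\textit{\textbf{Can improper learners achieve adversarial robustness significantly faster than proper ones?\\ If so, how does the optimal running time depend on the radius and the tolerance?}}
\end{center}
We answer both questions for the $\ell_2$-norm and the $\ell_\infty$-norm. The answers are expressed through
\[
K_2=\frac{1}{\sqrt{\nu}\,\gamma}\qquad\text{and}\qquad K_\infty=\frac{1}{\nu\gamma}.
\]

\noindent{\bf Main Contributions.} Our upper bounds hold for every distribution on the unit ball.
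\begin{itemize}
\item For $\ell_2$-norm perturbations, we reach robust risk $(1+\alpha)\OPT+\epsilon$ in time $\poly(d/\epsilon)\cdot 2^{\tilde O(K_2)}$. The algorithm rests on a dichotomy for a semidefinite relaxation. Either its solution is spread over many directions, and then a vote among them is robust. Or it is concentrated, and then it reveals a smaller region that contains the optimal halfspace.
\item For $\ell_\infty$-norm perturbations, we reach the same guarantee in time $\poly(1/\epsilon)\cdot d^{\tilde O(K_\infty)}$.
\item At inverse-polynomial accuracy, statistical query learners need complexity $2^{\Omega(K_2)}$ and $d^{\Omega(K_\infty)}$, respectively. The same instances reduce noisy parity learning to robust learning. In particular, the two norms have different optimal dependence on the tolerance.
\end{itemize}

\noindent{\bf Paper Organization.} Section \ref{sec:background} defines the problem, reviews earlier work and introduces the relaxation. Section \ref{sec:theory} states the algorithms and the lower bounds. Section \ref{sec:discussion} discusses what remains open. All proofs are in the appendix.

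\medskip\noindent{\bf Notations.} We write $\norm{\cdot}$ for the perturbation norm, $\norm{\cdot}_*$ for its dual, and $\norm{\cdot}_F$ for the Euclidean norm of a matrix or tensor. We set $a_+=\max\{a,0\}$ and $[N]=\{1,\dots,N\}$. The symbol $\tilde O$ hides factors polylogarithmic in $1/\gamma$, $1/\nu$ and $1/\alpha$. All other hidden constants are absolute.

\section{Background}\label{sec:background}

Let $\norm{\cdot}$ be the $\ell_p$-norm on $\R^d$, where $p\in\{2,\infty\}$. By adding zero coordinates, we assume $d\ge3$. Let $\cD$ be any distribution on $\{\norm{x}\le1\}\times\{-1,+1\}$. Fix $\gamma,\nu\in(0,1)$ and put $c=(1-\nu)\gamma$. We write $z=yx$, and for a distribution $\cP$ of $z$ we define
\[
\OPT(\cP)=\min_{\norm{w}_*=1}\ \Pr_{z\sim\cP}\big[\ip{w}{z}<\gamma\big].
\]
We write $\OPT$ when $\cP$ is induced by $\cD$. If $\ip{w}{z}<\gamma$, a perturbation of norm $\gamma$ makes the halfspace $w$ err. Hence $\OPT$ is at most the robust risk at radius $\gamma$ of every halfspace through the origin.

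For $\alpha,\epsilon\in(0,1]$, an \emph{$(\alpha,\epsilon)$-learner} receives the parameters and independent samples from $\cD$. With probability at least $2/3$, it outputs a deterministic classifier $h:\R^d\to\{-1,+1\}$ with
\[
\cR_c(h)\le(1+\alpha)\OPT+\epsilon .
\]
Its running time includes the time to evaluate $h$ at one point. We count arithmetic operations on real numbers.

\citet{dkm20} give proper $(\alpha,\epsilon)$-learners with running time $\poly(d/\epsilon)\,(2/\alpha)^{O(1/(\nu\gamma)^2)}$ for $p=2$, and $\poly(1/\epsilon)\,d^{O(\log(2/\alpha)/(\nu\gamma)^2)}$ for $p=\infty$. For $p=2$ and inverse-polynomial accuracy, enumerating maximum margin coresets \citep{hrz,gj} lowers the exponent to $\tilde O(1/(\nu\gamma^2))$. Thus the best exponents we know of from earlier work are $K_2^2$ and $K_\infty^2$.

On the hardness side, under the Exponential Time Hypothesis (ETH), proper learners for $p=2$ with constant $\alpha$ need time $\poly(d/\epsilon)\,2^{(1/\gamma)^{2-o(1)}}$ \citep{dkm19}. Under Gap-ETH, there is a constant $\nu>0$ for which no proper learner with $p=\infty$ and $\alpha=1/2$ runs in time $f(1/\gamma)\,d^{o(1/\gamma^2)}\poly(1/\epsilon)$, for any function $f$ \citep{dkm20}. The statistical benefits of improper learning and of tolerance are studied by \citet{mhs} and \citet{apu}. \citet{rsl} train classifiers against a semidefinite certificate of robustness.

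Our relaxation is the sum-of-squares hierarchy. Let $U$ be a Euclidean space of dimension at most $m$, and let $r$ be even. A degree-$r$ \emph{pseudo-expectation} on the unit sphere of $U$ is a linear functional $\mu$ on polynomials in $u\in U$ of degree at most $r$, such that
\[
\mu(1)=1,\qquad \mu(g^2)\ge0\ \ \text{if }\deg g\le r/2,\qquad \mu\big(g\cdot(\norm{u}_2^2-1)\big)=0\ \ \text{if }\deg g\le r-2 .
\]
Evaluation at a unit vector is an example. Pseudo-expectations form a bounded convex set with a semidefinite description of size $m^{O(r)}$. The linear and convex piecewise quadratic objectives below can be optimized over this set by the ellipsoid method, in time polynomial in $m^r$ and in the logarithm of the inverse accuracy.

\section{Theoretical Results}\label{sec:theory}

We never compute the worst perturbation of an example. Instead, we learn a score together with an explicit lower bound on its value under perturbation.

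\begin{definition}
A \emph{certified pair} consists of functions $F:\R^d\to\R$ and $q:\{\norm{z}\le1\}\to[0,1]$ such that $F(-x)=1-F(x)$ for all $x$, and
\[
F(z+\delta)\ge q(z)\qquad\text{whenever }\norm{z}\le1\text{ and }\norm{\delta}\le c .
\]
\end{definition}

An average of certified pairs is a certified pair. This allows us to use boosting, with the potential of \citet{mada} and \citet{kk}, to turn an additive guarantee into a multiplicative one. Throughout, we set $\beta=\alpha/64$.

\begin{proposition}\label{prop:boost}
Suppose that an algorithm, given $\zeta\in(0,1/2)$ and samples from any distribution $\cP$ on the unit ball, outputs with probability at least $1-\zeta$ a certified pair with
\begin{equation}\label{eq:weak}
\E_{z\sim\cP}[1-q(z)]\le\OPT(\cP)+8\beta .
\end{equation}
Suppose that it runs, and that $F$ and $q$ can be evaluated, in time $\cT\cdot\mathrm{polylog}(1/\zeta)$. Then there is an $(\alpha,\epsilon)$-learner with running time $\poly(\cT,1/\alpha,1/\epsilon)$.
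\end{proposition}

Our pairs are built from a polynomial approximation of the step function. The following is a rescaled form of a standard result \citep[Lemma 25 of the full version]{gslw}.

\begin{lemma}\label{lem:step}
For $\omega,\xi\in(0,1/2)$, there is an efficiently computable polynomial $H$ of degree at most $k=\lceil C_0\,\omega^{-1}\log(1/\xi)\rceil$, where $C_0$ is an absolute constant, such that $H(-t)=1-H(t)$, $0\le H\le1$ on $[-5,5]$, and $H\ge1-\xi$ on $[\omega,5]$.
\end{lemma}

The resolution $\omega$ will depend on the norm. We always take $\xi=(\beta\omega/C_1)^4$ for a sufficiently large constant $C_1$. Since $\xi\log^2(1/\xi)=O(\sqrt\xi)$, this gives
\begin{equation}\label{eq:k}
k=\Theta\big(\omega^{-1}\log(1/(\beta\omega))\big)\qquad\text{and}\qquad 65k^2\xi\le\beta/2 .
\end{equation}

\subsection{Learning under $\ell_2$-Norm Perturbations}\label{sec:l2}

An example with margin $\gamma$ keeps margin $\gamma-c=\nu\gamma$ under every perturbation. This fact underlies the analyses of adversarial training on separable data by \citet{lfxz} and \citet{charles}. On its own, it calls for resolution $\nu\gamma$, and hence for degree about $1/(\nu\gamma)$. We will use the curvature of the Euclidean ball to work at the coarser resolution $\sqrt\nu\gamma$. The parameters of this subsection are
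\begin{gather*}
\rho=\frac1{200},\qquad \omega=\frac{\rho\sqrt\nu\gamma}{12},\qquad \gamma'=\Big(1-\frac\nu2\Big)\gamma,\qquad \kappa=\frac{\nu\gamma}{40},\\
L=\Big\lceil200\ln\frac4\beta\Big\rceil,\qquad \eta=\frac\beta2(1-2\rho)^L,\qquad r=20(k+L),\qquad n_0=\Big\lceil\ln\frac1\nu\Big\rceil .
\end{gather*}
We first reduce the dimension by principal component analysis.

\begin{lemma}\label{lem:pca}
In time $\poly(d,K_2,1/\beta,\log(1/\zeta))$, one can find a subspace $V$ of dimension $m$, with $3\le m=O(K_2^4/\beta)$, such that with probability at least $1-\zeta/3$ some unit vector $w^\circ\in V$ satisfies
\[
\Pr_{z\sim\cP}\big[\ip{w^\circ}{z}<(1-\nu/4)\gamma\big]\le\OPT(\cP)+\beta .
\]
\end{lemma}

\noindent{\bf Certifying Robustness.}
A \emph{node} is a pair $(b,\Delta)$ with $b\in V$, $\Delta\in(0,1]$ and $\norm{b}_2^2+\Delta^2=1$. It represents the unit vectors
\[
w(u)=b+\Delta u,\qquad u\in U:=V\cap b^\perp,\quad\norm{u}_2=1 .
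\]
For $\sigma\in\R$, let $H_\sigma(t)=H(t+\bar\sigma)$, where $\bar\sigma$ is the point of $[-3,3]$ nearest to $\sigma$. For $|t|\le2$ we have $H_\sigma(t)\in[0,1]$, and
\begin{equation}\label{eq:shift}
H_\sigma(t)\ge1-\xi\ \text{ if }t+\sigma\ge\omega,\qquad H_\sigma(t)\le\xi\ \text{ if }t+\sigma\le-\omega .
\end{equation}
Define two families of polynomials in $u$ by
\[
S_x(u)=H_{\ip{b}{x}/\Delta}\big(\ip{u}{x}\big),\qquad Q_z(u)=H_{(\ip{b}{z}-\gamma')/\Delta+\omega}\big(\ip{u}{z}\big).
\]
They are soft indicators of the events $\ip{w(u)}{x}\ge0$ and $\ip{w(u)}{z}\ge\gamma'$. For a degree-$r$ pseudo-expectation $\mu$ on the unit sphere of $U$, put
\begin{equation}\label{eq:pair}
F_\mu(x)=\mu(S_x),\qquad q_\mu(z)=\big(\mu(Q_z)-\beta\big)_+ .
\end{equation}
We measure how concentrated $\mu$ is by the moment tensor $T(\mu)=\mu(u^{\otimes2L})$.

\begin{lemma}\label{lem:cert}
If $\Delta\le\sqrt\nu$ or $\norm{T(\mu)}_F\le\eta$, then $(F_\mu,q_\mu)$ is a certified pair.
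\end{lemma}

The soft indicators lose $O(\Delta\omega)$ in margin. If $\Delta\le\sqrt\nu$, the tolerance pays for this loss. Otherwise, a fixed perturbation has its full effect only on those $w(u)$ that are aligned with it. On all the others, its effect falls short of $\gamma'$ by $\Omega(\gamma\Delta^2)$, which again pays for the loss. A small tensor $T(\mu)$ guarantees, for all perturbations at once, that the aligned directions carry little weight.

\medskip\noindent{\bf Locating the Halfspace.}
It remains to make progress when $T(\mu)$ is large. As in list-decodable learning \citep{kkk,ry}, we choose the least concentrated $\mu$ among those that fit the data. If even this $\mu$ is concentrated, it correlates with every direction that fits the data. The next lemma recovers such a direction. It is a variant of the rounding theorem of \citet{bks}, and we include a proof.

\begin{lemma}\label{lem:round}
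Suppose that $\mu(\ip{u}{a}^{2L})\ge0.97^L$ for a unit vector $a\in U$. Let $g_1,\dots,g_L$ be independent standard Gaussian vectors in $U$, let $W(u)=\prod_{j=1}^L\ip{g_j}{u}^2$, and let $\hat u$ be a unit top eigenvector of $\mu(Wuu^\top)$. With probability at least $e^{-9L}$, one of $\pm\hat u$ is within distance $0.46$ of $a$.
\end{lemma}

Algorithm \ref{alg:main} combines these steps. Its parameter $\lambda$ is a guess of the optimal accuracy.

\begin{algorithm}[t]
\caption{Finding a Certified Pair under $\ell_2$-Norm Perturbations}\label{alg:main}
\begin{algorithmic}
\STATE Compute the subspace $V$ of Lemma \ref{lem:pca}.
\STATE For each multiple $\lambda$ of $\beta$ in $[-1,1]$, run $\textsc{Search}_\lambda(0,1)$ independently $\lceil\log_2(3/\zeta)\rceil$ times.
\STATE Return the recorded pair of largest value.
\STATE
\STATE \textbf{Procedure} $\textsc{Search}_\lambda(b,\Delta)$:
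\STATE Let $\hat A$ be the average of $Q_z$ over a fresh sample from $\cP$.
\STATE Find $\mu$ that minimizes $\Psi(\mu)=(\lambda-\mu(\hat A))_++\beta\norm{T(\mu)}_F^2$ up to error $\beta\eta^4/8$.
\IF{$\Delta\le\sqrt\nu$ or $\norm{T(\mu)}_F\le\eta$}
\STATE Record the pair $(F_\mu,q_\mu)$ with value $\mu(\hat A)$.
\ELSE
\STATE Draw $\lceil e^{9L}\ln(2n_0)\rceil$ independent vectors $\hat u$ as in Lemma \ref{lem:round}.
\FOR{each $w'=b\pm\Delta\hat u$, and each $\phi\in\{\kappa,2\kappa,\dots\}\cap(0,\pi/2)$ with $\sin\phi\le0.6\Delta$}
\STATE Run $\textsc{Search}_\lambda(w'\cos\phi,\ \sin\phi)$.
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

Call a node \emph{faithful} if $\norm{w(u^*)-w^\circ}_2\le\kappa$ for some unit vector $u^*\in U$. The root $(0,1)$ is faithful. Let $A=\E_{z\sim\cP}Q_z$, and call the sample at a node \emph{accurate} if $|\mu(\hat A)-\mu(A)|\le\beta$ for every pseudo-expectation $\mu$.

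\begin{lemma}\label{lem:progress}
Suppose that $1-\OPT(\cP)-4\beta<\lambda\le1-\OPT(\cP)-3\beta$. At a faithful node with an accurate sample, one of the following holds.
\begin{enumerate}
\item The procedure records a pair of value at least $1-\OPT(\cP)-6\beta$.
\item The procedure branches, and with probability at least $1-1/(2n_0)$ some child is faithful.
\end{enumerate}
\end{lemma}

Each branching shrinks $\Delta$ by a constant factor, so the search has depth at most $n_0$. This leads to our main theorem.

\begin{theorem}[$\ell_2$-Norm Perturbations]\label{thm:l2}
For $p=2$ and all $\gamma,\nu\in(0,1)$ and $\alpha,\epsilon\in(0,1]$, there is an $(\alpha,\epsilon)$-learner with running time
\[
\poly(d/\epsilon)\cdot\exp\Big(O\big(K_2\log^2(2K_2/\alpha)\big)\Big).
\]
\end{theorem}

For constant $\nu$ and $\alpha$, the running time is $\poly(d/\epsilon)\,2^{\tilde O(1/\gamma)}$. Under ETH, no proper learner achieves this. Up to logarithmic factors, the exponent is that of the learners of \citet{sss} and \citet{birnbaum}, which guarantee no robustness.

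\subsection{Learning under $\ell_\infty$-Norm Perturbations}\label{sec:linf}

For $p=\infty$, we parameterize the weight vectors by the unit sphere of $\R^{2d}$, through $w(u)_j=u_j^2-u_{d+j}^2$. A single relaxation at resolution $\omega=\nu\gamma/3$ then gives a certified pair.

\begin{theorem}[$\ell_\infty$-Norm Perturbations]\label{thm:linf}
For $p=\infty$ and all $\gamma,\nu\in(0,1)$ and $\alpha,\epsilon\in(0,1]$, there is an $(\alpha,\epsilon)$-learner with running time
\[
\poly(1/\epsilon)\cdot d^{\,O(K_\infty\log(2K_\infty/\alpha))}.
\]
\end{theorem}

For constant $\nu$ and $\alpha=1/2$, this is $\poly(1/\epsilon)\,d^{\tilde O(1/\gamma)}$. It is therefore below the Gap-ETH lower bound for proper learners.

\subsection{Lower Bounds}\label{sec:lower}

A statistical query (SQ) learner has no samples. It submits functions $\psi(x,y)\in[-1,1]$ and receives $\E_\cD\psi$ up to an additive error $\tau$. In the \emph{noisy parity} problem on $N$ bits, one must recover a set $I\subseteq[N]$ from samples $(X,y)$. Here $X$ is uniform on $\{\pm1\}^N$, and $y$ equals $\prod_{i\in I}X_i$, flipped independently with probability $1/4$.

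\begin{theorem}[Optimality of the Exponents]\label{thm:lower}
Let $p\in\{2,\infty\}$ and $\gamma\le1/2$, and suppose that $K=K_p$ exceeds a sufficiently large constant. Let $d\ge K$ if $p=2$, and $d\ge K^2$ if $p=\infty$. Consider any $(\alpha,\epsilon)$-learner, proper or not, with $\alpha,\epsilon\le1/(20\sqrt K)$.
\begin{enumerate}
\item If it is an SQ learner that makes $M$ queries with error $\tau$, then $M/\tau^2\ge2^{\Omega(K_2)}$ for $p=2$, and $M/\tau^2\ge d^{\Omega(K_\infty)}$ for $p=\infty$.
\item If it runs in time $\cT$, then a noisy parity problem can be solved in time $\poly(\cT,d)$. For $p=2$, it is the problem on $\lfloor K_2/3\rfloor$ bits. For $p=\infty$, it is the problem on $d$ bits where $|I|$ is the largest integer that is at most $K_\infty/2$ and congruent to $1$ modulo $4$.
\end{enumerate}
\end{theorem}

At $\alpha=\epsilon=1/(20\sqrt K)$, our upper bounds are $\poly(d)\,2^{O(K_2\log^2K_2)}$ and $d^{O(K_\infty\log K_\infty)}$. They match the first part up to logarithmic factors in the exponent. The second part applies to all algorithms. The fastest known algorithm for noisy parities on $N$ bits takes time $2^{O(N/\log N)}$ \citep{bkw}. If that problem requires time $2^{N^{1-o(1)}}$, then the optimal exponent for $p=2$ is $K_2^{1\pm o(1)}$.

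\section{Discussions}\label{sec:discussion}

We have shown that improper learning reduces the exponent of agnostic robust learning from $K_p^2$ to $K_p$, up to logarithmic factors, and we have given matching lower bounds. Three questions remain.

The first concerns {\bf sample size}. Our learners use a number of samples comparable to their running time, whereas the proper learners of \citet{dkm20} use polynomially many. We do not know whether both advantages can be had at once.

The second concerns {\bf constant accuracy}. Theorem \ref{thm:lower} requires $\alpha,\epsilon=O(K^{-1/2})$, so it does not exclude faster learners for constant $\alpha$.

The third concerns {\bf intermediate norms}. We have not treated $2<p<\infty$. These balls are also curved, but Lemmas \ref{lem:pca} and \ref{lem:round} rely on Euclidean geometry.

\appendix

\section{Proof of Proposition \ref{prop:boost}}

\begin{proof}
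Put $\tau=8\beta\le1/8$, $\epsilon_0=\epsilon/8$ and $n=\lceil1/(\tau\epsilon_0)\rceil$. Expectations are over $\cD$. Let $\Phi(s)=e^s$ for $s\le0$, and $\Phi(s)=1+s$ for $s\ge0$. Then $\Phi(s)\ge s_+$ and $\Phi'(s)=\min\{1,e^s\}$. Since $\ln\Phi'$ is nondecreasing and $1$-Lipschitz, for $|a|\le1$ we have
\begin{equation}\label{eq:potential}
\Phi(s+a)-\Phi(s)\le\Phi'(s)(e^a-1)\le\Phi'(s)(a+a^2).
\end{equation}

Start with $s_0\equiv0$. In round $t=1,\dots,n$, set $\varphi_t(z)=\Phi'(s_{t-1}(z))$. Let $\cP_t$ be the law of $z$ reweighted in proportion to $\varphi_t+\epsilon_0$. It can be sampled by rejection with acceptance probability at least $\epsilon_0/2$. Run the given algorithm on $\cP_t$ with $\zeta=1/(10n)$, obtain $(F_t,q_t)$, and set
\[
s_t=s_{t-1}+\tau(1-2\tau-q_t).
\]
With probability at least $9/10$ all calls succeed, and we assume that they do.

Let $w^*$ attain $\OPT$. Using $w^*$ to bound $\OPT(\cP_t)$ in \eqref{eq:weak} gives
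\[
\E[\varphi_t(1-q_t)]\le\E\big[(\varphi_t+\epsilon_0)\mathbf 1\{\ip{w^*}{z}<\gamma\}\big]+\tau\,\E[\varphi_t+\epsilon_0]\le\OPT+\tau\,\E\varphi_t+2\epsilon_0 .
\]
Since $|s_t-s_{t-1}|\le\tau$, inequality \eqref{eq:potential} yields
\[
\E\Phi(s_t)-\E\Phi(s_{t-1})\le\tau\,\E[\varphi_t(1-q_t)]-\tau^2\,\E\varphi_t\le\tau(\OPT+2\epsilon_0).
\]
Let $(F,q)$ be the average of the $n$ pairs, so that $s_n=n\tau(1-2\tau-q)$. Summing over $t$ and dividing by $n\tau$, we obtain
\begin{equation}\label{eq:hinge}
\E(1-2\tau-q)_+\le\OPT+3\epsilon_0 .
\end{equation}

For $\theta\in[2\tau,1-2\tau]$, let $h_\theta(x)=+1$ if $F(x)>\theta$, and $h_\theta(x)=-1$ otherwise. Let $\norm{\delta}\le c$. If $y=+1$ and $q(z)>\theta$, then $F(x+\delta)>\theta$. If $y=-1$ and $q(z)>1-\theta$, then $F(x+\delta)=1-F(z-\delta)<\theta$. Hence
\[
\cR_c(h_\theta)\le G(\theta):=\Pr[y=+1,\ q(z)\le\theta]+\Pr[y=-1,\ q(z)\le1-\theta].
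\]
If $\theta$ is uniform on its interval, so is $1-\theta$. By \eqref{eq:hinge}, the average of $G$ is therefore at most
\[
\frac{\OPT+3\epsilon_0}{1-4\tau}\le(1+8\tau)\OPT+6\epsilon_0=(1+\alpha)\OPT+6\epsilon_0 .
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\epsilon_0^{-2})$ fresh samples estimate $G$ uniformly within $\epsilon_0$ with probability at least $9/10$. We output $h_\theta$ for the empirical minimizer $\theta$. Its robust risk is at most $(1+\alpha)\OPT+8\epsilon_0$. Stopping the rejection sampling after polynomially many trials adds at most $1/10$ to the failure probability.
\end{proof}

\section{Proofs for Section \ref{sec:l2}}

We say that $f\succeq0$ \emph{in degree $j$} if $f=\sigma+g\cdot(\norm{u}_2^2-1)$, where $\sigma$ is a sum of squares and both terms have degree at most $j$. We write $f\preceq f'$ if $f'-f\succeq0$. The relation $f\succeq 0$ is preserved by sums. It is also preserved by products, with the degrees adding. If $j\le r$, it implies $\mu(f)\ge0$.

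Call $f$ \emph{bounded} if $1+f\succeq0$ and $1-f\succeq0$ in degree $2$. For $\norm{x}_2\le1$, the form $\ip{u}{x}$ is bounded, because
\[
1\pm\ip{u}{x}=\tfrac12\norm{u\pm x}_2^2+\tfrac12(1-\norm{x}_2^2)-\tfrac12(\norm{u}_2^2-1).
\]

\begin{lemma}\label{lem:sos}
Let $f$ and $g$ be bounded, and let $\mu$ have degree at least $16k$.
\begin{enumerate}
\item[(a)] If a univariate polynomial $P$ of degree at most $j$ is nonnegative on $[-1,1]$, then $P(f)\succeq0$ in degree $2j+2$.
\item[(b)] If $R(t,s)$ has degree at most $3k$ in each variable and $|R|\le\xi$ on $[-1,1]^2$, then $|\mu(R(f,g))|\le64k^2\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Markov--Luk\'acs theorem, $P=\sigma_0+(1-t^2)\sigma_1$ for sums of squares $\sigma_0,\sigma_1$ of degrees at most $j+1$ and $j-1$. Moreover, $1-f^2=(1-f)(1+f)\succeq0$ in degree $4$.

(b) Expand $R=\sum_{i,j\le3k}a_{ij}\mathsf T_i(t)\mathsf T_j(s)$ in Chebyshev polynomials. Orthogonality gives $|a_{ij}|\le4\xi$. Put $f_i=\mathsf T_i(f)$ and $g_j=\mathsf T_j(g)$. By (a),
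\[
1\mp f_ig_j=\tfrac12(1-f_i)(1\pm g_j)+\tfrac12(1+f_i)(1\mp g_j)\succeq0
\]
in degree $12k+4\le16k$. Hence $|\mu(f_ig_j)|\le1$, and $|\mu(R(f,g))|\le4(3k+1)^2\xi\le64k^2\xi$.
\end{proof}

By part (a), every relation $\succeq$ used below holds in degree at most $r=20(k+L)$.

\begin{proof}[Proof of Lemma \ref{lem:pca}]
Put $\tau=\beta(\nu\gamma)^2/32$ and $\Sigma=\E_\cP[zz^\top]$. Since $\norm{zz^\top}_F\le1$, the empirical second moment matrix $\hat\Sigma$ of $O(\tau^{-2}\log(1/\zeta))$ samples satisfies $\norm{\hat\Sigma-\Sigma}_F\le\tau$ with probability at least $1-\zeta/3$. Let $V$ be spanned by its top $m=\min\{d,\lceil1/\tau\rceil\}$ eigenvectors. The trace of $\hat\Sigma$ is at most $1$, so the remaining eigenvalues are at most $\tau$.

Let $w^*$ attain $\OPT(\cP)$, and write $w^*=w_V+w_\perp$ with $w_V\in V$ and $w_\perp\in V^\perp$. Then $\E\ip{w_\perp}{z}^2\le2\tau$. By Markov's inequality, $|\ip{w_\perp}{z}|>\nu\gamma/4$ with probability at most $\beta$. Hence $\ip{w_V}{z}\ge(1-\nu/4)\gamma$ except with probability $\OPT(\cP)+\beta$. As $\norm{w_V}_2\le1$, we may take $w^\circ=w_V/\norm{w_V}_2$. If $w_V=0$, then $\OPT(\cP)+\beta\ge1$ and any unit vector will do.
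\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cert}]
The symmetry of $H$ gives $S_{-x}=1-S_x$, so $F_\mu(-x)=1-F_\mu(x)$. Fix $\norm{z}_2\le1$ and $\norm{\delta}_2\le c$, and write $Q=Q_z$ and $S=S_{z+\delta}$. Lemma \ref{lem:sos}(a), applied to $\ip{u}{z}$ and $\ip{u}{z+\delta}/2$, gives $0\preceq Q\preceq1$ and $0\preceq S\preceq1$. Thus $q_\mu(z)\in[0,1]$ and $\mu(S)\ge0$, and it remains to prove $\mu(Q-S)\le\beta$. Since $S(1-Q)\succeq0$, we have
\begin{equation}\label{eq:union}
Q-S\preceq Q(1-S).
\end{equation}

Write the projection of $\delta$ onto $U$ as $\vartheta a$, where $a\in U$ is a unit vector and $\vartheta=\ip{a}{\delta}\in[0,1]$. Put $t=\ip{u}{z}$ and $s=\ip{u}{a}$. Both are bounded, and $\ip{u}{z+\delta}=t+\vartheta s$. So $Q$ and $S$ are polynomials of degree at most $k$ in $(t,s)$. We now study them on the whole square $[-1,1]^2$, where they take values in $[0,1]$. Define
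\[
e(s)=\ip{b+\Delta sa}{\delta}=\ip{b}{\delta}+\Delta\vartheta s .
\]
By \eqref{eq:shift}, $Q\le\xi$ if $\ip{b}{z}+\Delta t\le\gamma'-2\Delta\omega$, and $1-S\le\xi$ if $\ip{b}{z}+\Delta t+e(s)\ge\Delta\omega$. Consequently,
\begin{equation}\label{eq:small}
Q(1-S)\le\xi\qquad\text{whenever }|e(s)|\le\gamma'-3\Delta\omega .
\end{equation}
Since $a\perp b$ and $\norm{b}_2^2=1-\Delta^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:curvature}
|e(s)|\le c\sqrt{1-\Delta^2(1-s^2)} .
\end{equation}

\emph{Case 1: $\Delta\le\sqrt\nu$.} Here $3\Delta\omega\le\nu\gamma/2=\gamma'-c$. By \eqref{eq:small} and \eqref{eq:curvature}, $0\le Q(1-S)\le\xi$ on the whole square. Now \eqref{eq:union}, Lemma \ref{lem:sos}(b) and \eqref{eq:k} give $\mu(Q-S)\le64k^2\xi\le\beta$.

\emph{Case 2: $\Delta>\sqrt\nu$ and $\norm{T(\mu)}_F\le\eta$.} Since $\gamma'\ge\gamma/2$, we have
\[
3\Delta\omega=\rho\gamma\Delta\sqrt\nu/4\le\gamma'\rho\Delta^2/2 .
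\]
If $s^2\le1-\rho$, then \eqref{eq:curvature} gives $|e(s)|\le\gamma'(1-\rho\Delta^2/2)\le\gamma'-3\Delta\omega$, and \eqref{eq:small} applies.

To handle the other values of $s$, let $B(s)=H(s^2-1+3\rho/2)$. On $[-1,1]$ it takes values in $[0,1]$. Since $\omega\le\rho/2$, we have $B\ge1-\xi$ when $s^2\ge1-\rho$, and $B\le\xi$ when $s^2\le1-2\rho$. It follows that, on the whole square,
\[
0\le R:=Q(1-S)(1-B)\le\xi\qquad\text{and}\qquad B(s)\le\xi+\frac{s^{2L}}{(1-2\rho)^L}.
\]
The polynomial $R$ has degree at most $3k$ in each variable, so $\mu(R)\le64k^2\xi$. Also, $\mu(s^{2L})=\ip{T(\mu)}{a^{\otimes2L}}\le\eta$, so Lemma \ref{lem:sos}(a) gives $\mu(B)\le\xi+\beta/2$. Finally,
\[
R+B-Q(1-S)=B(1-Q)+BQS\succeq0 .
\]
Together with \eqref{eq:union} and \eqref{eq:k}, this gives $\mu(Q-S)\le65k^2\xi+\beta/2\le\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Let $v=\ip{u}{a}^2$ and $Y=\mu(W\cdot(v-0.9))$. Since $W$ is a square and $v\preceq1$, we have $\mu(W)\ge0$ and $Y\le\mu(W)$.

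Suppose that $Y>0$. Then $M=\mu(Wuu^\top)/\mu(W)$ is positive semidefinite, has trace $1$, and satisfies $a^\top Ma>0.9$. All its eigenvalues other than the largest are below $0.1$, so $\ip{\hat u}{a}^2>0.8$. One of $\pm\hat u$ is then within distance $(2-2\sqrt{0.8})^{1/2}<0.46$ of $a$. It therefore suffices to show that $\Pr[Y>0]\ge e^{-9L}$.

Let $\E_a$ denote expectation when each $g_j$ has mean $a$ instead of $0$. Then $\E_aW=(\norm{u}_2^2+v)^L$, so $\E_aY=\mu\big((1+v)^L(v-0.9)\big)$. For every number $v\in[0,1]$,
\[
(1+v)^L(v-0.9)\ge0.01\,(2v)^L-1.9^L .
\]
Indeed, for $v\ge0.91$ this follows from $1+v\ge2v$. For $v<0.91$, the left side is at least $-0.9\cdot1.9^L$, while $0.01(2v)^L\le0.01\cdot1.9^L$. Lemma \ref{lem:sos}(a) lets us apply $\mu$ to this inequality. Since $L\ge1000$, we get
\[
\E_aY\ge0.01\cdot1.94^L-1.9^L\ge1 .
\]

We now return to centered Gaussians. Using $\E\ip{g}{u}^2\ip{g}{u'}^2=\norm{u}_2^2\norm{u'}_2^2+2\ip{u}{u'}^2$, and applying $\mu$ to both $u$ and $u'$, we find
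\[
\E\,\mu(W)^2=\sum_{j=0}^L\binom Lj2^j\,\norm{\mu(u^{\otimes2j})}_F^2\le3^L .
\]
The inequality holds because $\mu(f)^2\le\mu(f^2)$ for each entry $f$ of $u^{\otimes2j}$, so $\norm{\mu(u^{\otimes2j})}_F^2\le\mu(\norm{u}_2^{4j})=1$. The likelihood ratio $\Lambda=\exp(\sum_j\ip{g_j}{a}-L/2)$ satisfies $\E\Lambda^4=e^{6L}$. By H\"older's inequality,
\[
1\le\E[\Lambda Y]\le\E\big[\mu(W)\,\Lambda\,\mathbf 1\{Y>0\}\big]\le3^{L/2}\,e^{3L/2}\,\Pr[Y>0]^{1/4}.
\]
Hence $\Pr[Y>0]\ge(9e^6)^{-L}\ge e^{-9L}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:progress}]
Let $u^*$ witness that the node is faithful, and let $\mu^*$ be evaluation at $u^*$. If $\ip{w^\circ}{z}\ge(1-\nu/4)\gamma$, then $\ip{w(u^*)}{z}\ge\gamma'$, so $Q_z(u^*)\ge1-\xi$ by \eqref{eq:shift}. Lemma \ref{lem:pca} and $\xi\le\beta$ give $A(u^*)\ge1-\OPT(\cP)-2\beta$. The sample is accurate, so $\mu^*(\hat A)\ge\lambda$ and $\Psi(\mu^*)=\beta$. The computed $\mu$ thus has $\Psi(\mu)\le2\beta$, which implies
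\[
\mu(\hat A)\ge\lambda-2\beta\ge1-\OPT(\cP)-6\beta .
\]
This proves the first alternative whenever a pair is recorded.

Otherwise, $\Delta>\sqrt\nu$ and $\norm{T(\mu)}_F>\eta$. Let $t=\eta^2/2$ and $\mu_t=(1-t)\mu+t\mu^*$. The first term of $\Psi$ is convex and vanishes at $\mu^*$, so it is no larger at $\mu_t$ than at $\mu$. Put $J=\ip{T(\mu)}{T(\mu^*)}=\mu(\ip{u}{u^*}^{2L})\ge0$. Near-optimality of $\mu$ gives
\[
\norm{T(\mu)}_F^2-\eta^4/8\le\norm{T(\mu_t)}_F^2\le(1-t)^2\norm{T(\mu)}_F^2+2tJ+t^2 .
\]
Since $1-(1-t)^2\ge3t/2$, we obtain $\eta^2J\ge(\frac34-\frac14-\frac18)\eta^4$. Therefore
\[
J\ge\frac{\eta^2}{4}\ge\frac{\beta^2}{16}\,0.98^L\ge0.97^L,
\]
where the last step uses $(0.98/0.97)^L\ge e^{L/100}\ge16/\beta^2$.

By Lemma \ref{lem:round}, with probability at least $1-1/(2n_0)$, one of the vectors $\pm\hat u$ drawn at this node is within $0.46$ of $u^*$. Note that $\kappa\le\Delta/40$. The corresponding unit vector $w'$ thus satisfies
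\[
\norm{w'-w^\circ}_2\le0.46\Delta+\kappa\le\Delta/2 .
\]
Write $w^\circ=w'\cos\phi_0+u'\sin\phi_0$, where $u'\in V$ is a unit vector orthogonal to $w'$ and $\phi_0$ is the angle between $w'$ and $w^\circ$. Then $\phi_0<1$ and $\sin\phi_0\le\Delta/2$. Let $\phi$ be the smallest positive multiple of $\kappa$ with $\phi\ge\phi_0$. We have $\phi<\pi/2$ and $\sin\phi\le\Delta/2+\kappa\le0.6\Delta$, so $(w'\cos\phi,\sin\phi)$ is a child. It is faithful, with witness $u'$, because $|\phi-\phi_0|\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:l2}]
We check that Algorithm \ref{alg:main} meets the hypothesis of Proposition \ref{prop:boost}. By \eqref{eq:k}, $r=\Theta(K_2\log(2K_2/\alpha))$.

\emph{Number of nodes.} A node at depth $n_0$ has $\Delta\le0.6^{n_0}\le e^{-n_0/2}\le\sqrt\nu$, so it does not branch. Each node has $\poly(K_2/\beta)$ children. Since $n_0=O(\nu^{-1/2})=O(K_2)$, one search visits $(K_2/\beta)^{O(n_0)}=e^{O(r)}$ nodes. The whole algorithm visits $e^{O(r)}\log(1/\zeta)$ nodes.

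\emph{Sample size.} At a fixed node, the functions $z\mapsto\mu(Q_z)$ take values in $[0,1]$. They lie in a linear space of dimension $m^{O(r)}$, spanned by the coefficients of $Q_z$. For a $[0,1]$-valued class within a linear space of dimension $N$, a sample of size $O(\beta^{-2}(N\log(1/\beta)+\log(1/\zeta')))$ estimates all means within $\beta$ with probability at least $1-\zeta'$ \citep{haussler}. So with $m^{O(r)}\log(1/\zeta)$ fresh examples per node, all samples are accurate with probability at least $1-\zeta/3$.

\emph{Correctness.} Suppose that Lemma \ref{lem:pca} succeeds, and consider the value of $\lambda$ specified in Lemma \ref{lem:progress}. In one search, start at the root and move to a faithful child for as long as one exists. There are at most $n_0$ branchings on this path. By Lemma \ref{lem:progress}, with probability at least $1/2$, the path either meets an inaccurate sample or records a pair of value at least $1-\OPT(\cP)-6\beta$. The probability that this happens in none of the repetitions is at most $\zeta/3$.

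Hence, with probability at least $1-\zeta$, all samples are accurate and the returned pair has value at least $1-\OPT(\cP)-6\beta$. This pair is certified by Lemma \ref{lem:cert}, and
\[
\E_\cP\,q_\mu\ge\mu(A)-\beta\ge\mu(\hat A)-2\beta\ge1-\OPT(\cP)-8\beta .
\]
This is \eqref{eq:weak}. Training and evaluation take time $\poly(d)\,m^{O(r)}\,\mathrm{polylog}(1/\zeta)$. Since $\log m=O(\log(2K_2/\alpha))$, Proposition \ref{prop:boost} gives the theorem.
\end{proof}

\section{Proof for Section \ref{sec:linf}}

\begin{proof}[Proof of Theorem \ref{thm:linf}]
Take $\omega=\nu\gamma/3$, and let $H$, $\xi$ and $k$ be as in Lemma \ref{lem:step} and \eqref{eq:k}. We use pseudo-expectations of degree $20k$ on the unit sphere of $\R^{2d}$. Let $w(u)_j=u_j^2-u_{d+j}^2$. Every $w$ with $\norm{w}_1=1$ equals $w(u)$ for a unit vector $u$. For $\norm{x}_\infty\le1$, the polynomial $\ip{w(u)}{x}$ is bounded, because
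\[
1\pm\ip{w(u)}{x}=\sum_{j=1}^d\big[(1\pm x_j)u_j^2+(1\mp x_j)u_{d+j}^2\big]-(\norm{u}_2^2-1).
\]
Define $S_x(u)=H(\ip{w(u)}{x})$ and $Q_z(u)=H(\ip{w(u)}{z}-\gamma+\omega)$, and define $(F_\mu,q_\mu)$ by \eqref{eq:pair}.

We claim that this pair is certified for every $\mu$. Symmetry follows from that of $H$. Fix $\norm{z}_\infty\le1$ and $\norm{\delta}_\infty\le c$. The polynomials $t=\ip{w(u)}{z}$ and $s=\ip{w(u)}{\delta}/c$ are bounded, and
\[
Q:=Q_z=H(t-\gamma+\omega),\qquad S:=S_{z+\delta}=H(t+cs).
\]
As before, Lemma \ref{lem:sos}(a) gives $0\preceq Q\preceq1$, $0\preceq S\preceq1$ and \eqref{eq:union}. On $[-1,1]^2$, either $t\le\gamma-2\omega$ and $Q\le\xi$, or $t+cs\ge\gamma-2\omega-c=\omega$ and $1-S\le\xi$. Lemma \ref{lem:sos}(b) now gives $\mu(Q-S)\le64k^2\xi\le\beta$, which proves the claim.

Let $A=\E_\cP Q_z$. As in the proof of Theorem \ref{thm:l2}, the average $\hat A$ over $d^{O(k)}\log(1/\zeta)$ examples is accurate with probability at least $1-\zeta$. Choose $\mu$ to maximize $\mu(\hat A)$ up to error $\beta$. If $w(u^*)$ attains $\OPT(\cP)$, then $A(u^*)\ge1-\OPT(\cP)-\xi$. Hence
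\[
\E_\cP\,q_\mu\ge\mu(A)-\beta\ge A(u^*)-4\beta\ge1-\OPT(\cP)-5\beta .
\]
This takes time $d^{O(k)}\mathrm{polylog}(1/\zeta)$, where $k=O(K_\infty\log(2K_\infty/\alpha))$. Proposition \ref{prop:boost} completes the proof.
\end{proof}

\section{Proof for Section \ref{sec:lower}}

We use the correlation between majority and parity, as \citet{kkms} do for non-robust learning. We add to each example a shift of norm exactly $c$ that depends on its label. The shift supplies most of the margin, but a robust classifier must also be correct when the shift is removed.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $(X,y)$ be a noisy parity example on $N$ bits, where $D=|I|$ is odd and $D\le K$. Put $\varsigma=(-1)^{(D-1)/2}$. The top Fourier coefficient of majority on $D$ bits is $\varsigma\binom{D-1}{(D-1)/2}2^{-(D-1)}$ \citep[Section 5.3]{odonnell}. Its absolute value is at least $1/\sqrt{2D}$. The noise halves every correlation, so the event
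\[
\mathcal G=\Big\{\varsigma y\sum_{i\in I}X_i\ge1\Big\}\qquad\text{satisfies}\qquad\Pr[\mathcal G]\ge\frac12+\frac1{4\sqrt{2K}} .
\]
Below, $\mathbf 1_I$ is the indicator vector of $I$ and $\mathbf 1$ is the all-ones vector.

\emph{The instance for $p=2$.} Let $N=\lfloor K/3\rfloor$, and let $\mathcal I$ consist of the $2^{N-1}$ subsets of $[N]$ of odd size. Padding with zeros, set
\[
x=\Big(yc,\ \frac{X}{2\sqrt N}\Big),\qquad \tilde x=\Big(0,\ \frac{X}{2\sqrt N}\Big),\qquad w=\Big(\sqrt{1-\nu},\ \frac{\varsigma\sqrt\nu\,\mathbf 1_I}{\sqrt D}\Big).
\]
Then $\norm{x}_2\le1$, $\norm{w}_2=1$ and $\norm{x-\tilde x}_2=c$. On $\mathcal G$,
\[
y\ip{w}{x}\ge(1-\nu)^{3/2}\gamma+\frac{\sqrt\nu}{2N}\ge\Big(1-\frac{3\nu}2\Big)\gamma+\frac{3\nu\gamma}2=\gamma .
\]

\emph{The instance for $p=\infty$.} Let $N=d$, and let $D$ be the largest integer with $D\le K/2$ and $D\equiv1\pmod4$, so that $\varsigma=1$. Let $\mathcal I$ consist of all sets of size $D$. There are at least $(d/D)^D\ge d^{D/2}$ of them. Set
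\[
x=yc\,\mathbf 1+X/2,\qquad\tilde x=X/2,\qquad w=\mathbf 1_I/D .
\]
Then $\norm{x}_\infty\le1$, $\norm{w}_1=1$ and $\norm{x-\tilde x}_\infty=c$. On $\mathcal G$, we have $y\ip{w}{x}\ge c+1/(2D)\ge\gamma$.

\emph{A robust classifier predicts the parity.} In both instances, $\OPT\le\frac12-\frac1{4\sqrt{2K}}$. A successful learner therefore outputs $h$ with
\[
\cR_c(h)\le\OPT+\frac\alpha2+\epsilon\le\frac12-\frac1{10\sqrt K}.
\]
The point $\tilde x$ is an allowed perturbation of $x$, and it depends on $X$ alone. So $f(X)=h(\tilde x)$ satisfies $\Pr[f(X)\ne y]\le\cR_c(h)$. Writing $\hat f(I)=\E[f(X)\prod_{i\in I}X_i]$, we get
\begin{equation}\label{eq:heavy}
\hat f(I)=2\,\E[f(X)y]\ge\frac{2}{5\sqrt K}.
\end{equation}
By Parseval's identity, a fixed $f$ satisfies \eqref{eq:heavy} for at most $7K$ sets $I$.

\emph{Statistical queries.} We follow the counting argument of \citet{bfjkmr}. The map from $(X,y)$ to $x$ does not depend on $I$. Hence every query can be written as $\psi_0(X)+y\psi_1(X)$ with $|\psi_1|\le1$, and its mean is $\E\psi_0+\hat\psi_1(I)/2$. By Parseval's identity, the answer $\E\psi_0$ is valid for all but at most $\tau^{-2}$ sets $I$. Let the oracle give this answer whenever it is valid.

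Fix the random bits of the learner. Then it produces the same output for all but at most $M\tau^{-2}$ sets, so it succeeds for at most $M\tau^{-2}+7K$ sets. Averaging over the random bits gives $M\tau^{-2}+7K\ge\frac23|\mathcal I|$. This proves the first part.

\emph{Noisy parities.} Given noisy parity samples, form the examples $(x,y)$ and run the learner. With $\poly(d)$ evaluations of $f$, the algorithm of \citet{gl} finds, with high probability, a list of size $O(K)$ containing all sets that satisfy \eqref{eq:heavy}. Testing these sets on fresh samples identifies $I$. For $p=2$, sets of even size are handled by a second run with the labels $yX_1$, which changes the parity of $|I|$. A constant number of repetitions raises the success probability above $2/3$. This proves the second part.
\end{proof}

\end{document}
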